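# A Short Convergence Proof for Active-set Methods in Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Bach gave two active-set algorithms for total variation denoising with submodular functions, one for a single function and one for a sum of two. Both merge and split the blocks of ordered partitions, and both reach the exact solution in finitely many iterations from any warm start. We prove this by one elementary argument, valid for any number of summands. The dual iterate is the lexicographic minimizer of a fixed pair of squared norms over the current outer approximation. The next iterate is a different point that satisfies all the currently tight constraints, so convexity forces the pair to increase. The proof needs no Lagrangian duality, no computation of descent directions and no theory of alternating projections. For a single function on $n$ elements, the same tools show that each iteration multiplies the optimality gap by at most $1-4/n^2$.

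## 1. Introduction

Many problems in image segmentation and machine learning involve a sum of submodular functions, each of which is easy to minimize alone (Bach, 2013). Let $F_1,\dots,F_r$ be submodular functions on $V=\{1,\dots,n\}$ that vanish on the empty set, with Lovász extensions $f_1,\dots,f_r$, and let $u\in\mathbb R^n$. Writing $u(A)=\sum_{p\in A}u_p$, the submodular function minimization (SFM) problem is

$$\min_{A\subseteq V}\ \sum_{j=1}^r F_j(A)-u(A). \tag{1}$$

It can be solved by thresholding the solution of the total variation (TV) denoising problem

$$\min_{z\in\mathbb R^n}\ P(z),\qquad P(z)=\sum_{j=1}^r f_j(z)-u^\top z+\tfrac12\|z\|^2, \tag{2}$$

where the norm is Euclidean.

Kumar and Bach (2017) solve Eq. 2 for $r=1$ and $r=2$ by a local search over ordered partitions, which calls an SFM oracle for each $F_j$. Their main result is that the search is exact and finite from any starting partitions. More precisely:

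- For $r=1$, the objective strictly decreases at every iteration (their Sections 3.3–3.5).
- For $r=2$, with primal iterate $w$ and dual iterates $s_1,s_2$, either $\|w\|$ strictly increases, or $w$ is unchanged and $\|s_1-s_2\|$ strictly increases (their Section 4.3 and Appendix C).

Theorem 3 below contains both statements. As in the original, subproblems are assumed to be solved exactly.

*Relationship with existing work.* The only earlier proof that we know for these algorithms is the original one. It obtains the support functions of tangent cones by Lagrangian duality. For $r=1$, it then perturbs the solution of an isotonic regression and computes a directional derivative. For $r=2$, it sets up a translated projection problem using results of Bauschke and Borwein (1994), dualizes that problem, and appeals to the descent argument again in two auxiliary variables.

We use instead a classical principle of cutting-plane and dual active-set methods: deleting slack constraints does not move a unique minimizer, while adding a violated one raises the minimum (Topkis, 1970; Goldfarb and Idnani, 1983). Zhou et al. (2018) apply it to a different submodular algorithm, whose working set consists of vertices of the base polytope. Obtaining uniqueness by lexicographic or least-norm tie-breaking is also known (Matoušek et al., 1996; Bürger et al., 2014). Lemma 1 adapts the exchange argument of Fujishige (1980) to outer approximations. Lemma 2 is the standard uncrossing inequality, which Kumar and Bach also use. What we add is the observation that these ideas give the whole theorem at once.

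*Contributions.* There are two.

- Section 3 gives a single self-contained proof for all $r\ge1$. It includes the existence of the iterates, the effect of merging and the validity of the stopping test. Section 4 matches the statement with the original formulation for $r=2$.
- As a by-product, Appendix A gives a linear rate for $r=1$ that depends only on $n$. The main proof does not use it.

## 2. Review of Submodular Analysis

A function $F:2^V\to\mathbb R$ is submodular if $F(A)+F(B)\ge F(A\cap B)+F(A\cup B)$ for all $A,B\subseteq V$. We need only definitions from the theory of such functions.

*Level sets and the Lovász extension.* The *level sets* of $z\in\mathbb R^n$ are the sets $\{p:z_p\ge\alpha\}$ for $\alpha\in\mathbb R$. Let $v_1>\dots>v_k$ be the values taken by $z$, and let $L_i=\{p:z_p\ge v_i\}$. Then $z$, and the Lovász extension $f$ of a function $F$ with $F(\varnothing)=0$, are given by

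$$z=v_k1_V+\sum_{i<k}(v_i-v_{i+1})1_{L_i},\qquad f(z)=v_kF(V)+\sum_{i<k}(v_i-v_{i+1})F(L_i). \tag{3}$$

*Base polytopes and slacks.* Throughout, $s=(s_1,\dots,s_r)$ denotes a tuple of vectors in $\mathbb R^n$ with $s_j(V)=F_j(V)$. We associate with it

$$w(s)=u-\sum_j s_j,\qquad \|s\|^2=\sum_j\|s_j\|^2,\qquad G_j(A)=F_j(A)-s_j(A).$$

The *slack* $G_j$ is submodular and vanishes at $\varnothing$ and $V$. A set $A$ is *tight* for $s_j$ if $G_j(A)=0$. By definition, $s_j$ belongs to the *base polytope* $B(F_j)$ when $G_j\ge0$ on all sets.

*The objective in terms of slacks.* By Eq. 3, $f_j(z)-s_j^\top z=\sum_{i<k}(v_i-v_{i+1})G_j(L_i)$. Summing over $j$ and completing the square gives, with $w=w(s)$,

$$P(z)=-\tfrac12\|w\|^2+\tfrac12\|z-w\|^2+\sum_j\sum_{i<k}(v_i-v_{i+1})\,G_j(L_i). \tag{4}$$

This is a form of the usual decomposition of the duality gap along level sets (Bach, 2013).

## 3. Ordered Partitions and Lexicographic Minimization

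We encode an ordered partition $(A_1,\dots,A_m)$ of $V$ by its *chain*

$$\varnothing=B_0\subset B_1\subset\dots\subset B_m=V,\qquad B_i=A_1\cup\dots\cup A_i.$$

Merging two adjacent blocks deletes a set from the chain, and splitting a block inserts one. The state of the algorithm is a tuple of chains $\mathcal C=(\mathcal C_1,\dots,\mathcal C_r)$.

### 3.1 Outer Approximations

Keeping only the constraints indexed by the chains gives the polyhedron

$$K(\mathcal C)=\{s:\ s_j(V)=F_j(V)\text{ and }s_j(B)\le F_j(B)\text{ for all }j\text{ and all }B\in\mathcal C_j\},$$

which contains $B(F_1)\times\dots\times B(F_r)$. It is nonempty, since the sums of $s_j$ over the blocks can be chosen to make every set of $\mathcal C_j$ tight.

Our potential is the pair

$$\Phi(s)=\big(\|w(s)\|^2,\ \|s\|^2\big).$$

Pairs are compared in the lexicographic order $\prec$, which is preserved by translations and by positive scalings.

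The potential has a unique minimizer on $K(\mathcal C)$. Indeed, an affine image of a polyhedron is a polyhedron (Rockafellar, 1970, Theorem 19.3), so $w(K(\mathcal C))$ has a unique point of least norm. The preimage of that point in $K(\mathcal C)$ is again a polyhedron, and it too has a unique point of least norm.

The first coordinate of $\Phi$ is convex and the second is strictly convex. Hence

$$\Phi\big((1-\theta)s+\theta t\big)\ \prec\ (1-\theta)\Phi(s)+\theta\,\Phi(t)\qquad\text{for }s\ne t,\ 0<\theta<1. \tag{5}$$

### 3.2 Restricted Problems

Call $z$ *compatible* with $\mathcal C$ if its level sets belong to every $\mathcal C_j$. Such a vector is constant on each block of the chain $\bigcap_j\mathcal C_j$, with nonincreasing values, and each $f_j$ is linear in these values. Minimizing $P$ over compatible vectors is therefore an isotonic regression. The minimizer of $\Phi$ provides its solution.

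**Lemma 1.** *Let $s$ minimize $\Phi$ on $K(\mathcal C)$, and let $w=w(s)$.*

*(a) For each $j$, every level set of $w$ belongs to $\mathcal C_j$ and is tight for $s_j$.*

*(b) We have $P(w)=-\frac12\|w\|^2$, and $w$ is the unique minimizer of $P$ among vectors compatible with $\mathcal C$. If $s_j\in B(F_j)$ for all $j$, it is the unique minimizer on $\mathbb R^n$.*

**Proof.** (a) Fix $j$ and suppose $w_p>w_q$. For small $\theta>0$, adding $\theta(1_{\{p\}}-1_{\{q\}})$ to $s_j$ decreases $\|w\|$, so this move must leave $K(\mathcal C)$. Thus some tight set $B_{pq}\in\mathcal C_j$ contains $p$ but not $q$. Any level set $L\ne\varnothing,V$ of $w$ then satisfies

$$L=\bigcup_{p\in L}\ \bigcap_{q\notin L}B_{pq}.$$

Since the sets $B_{pq}$ are nested, $L$ is one of them.

(b) The double sum in Eq. 4 vanishes at $z=w$, by (a). It is nonnegative for every compatible $z$, and for every $z$ if all $G_j$ are nonnegative. ∎

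### 3.3 Checking Optimality

The next lemma is the only place where submodularity is used.

**Lemma 2.** *Let $G$ be submodular and zero on a chain $\varnothing=B_0\subset\dots\subset B_m=V$. Then, for every $C\subseteq V$,*

$$G(C)\ \ge\ \sum_{i=1}^m G\big(B_{i-1}\cup(C\cap B_i)\big). \tag{6}$$

*In particular, if $G(D)\ge0$ whenever $B_{i-1}\subseteq D\subseteq B_i$ for some $i$, then $G\ge0$ on all sets.*

**Proof.** Submodularity for the sets $C\cap B_i$ and $B_{i-1}$ gives

$$G(C\cap B_i)-G(C\cap B_{i-1})\ge G\big(B_{i-1}\cup(C\cap B_i)\big).$$

Sum over $i$. ∎

### 3.4 Active-set Algorithm

In terms of chains, the method of Kumar and Bach starts from an arbitrary $\mathcal C$ and repeats the following steps.

1. **Isotonic regression.** Let $w$ minimize $P$ among vectors compatible with $\mathcal C$.
2. **Projection.** Let $s$ be the point of least norm in $K(\mathcal C)$ with $w(s)=w$.
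3. **Merge.** Delete from each $\mathcal C_j$ the sets that are not tight for $s_j$.
4. **Check.** For each $j$ and each pair of consecutive sets $B\subset B'$ in $\mathcal C_j$, find a set $D$ minimizing $G_j$ subject to $B\subseteq D\subseteq B'$. If no minimum is negative, return $(w,s)$.
5. **Split.** Insert into $\mathcal C_j$ each of its sets $D$ with $G_j(D)<0$. Those with $G_j(D)=0$ may be inserted too.

By Lemma 1(b), steps 1 and 2 are well defined, and together they compute the minimizer of $\Phi$ on $K(\mathcal C)$.

*A single function.* For $r=1$, step 2 reads $s=u-w$. The original algorithm then keeps only the level sets of $w$, which form its "basic ordered partition". This needs no separate analysis. Had the iteration begun with that smaller chain, step 1 would have returned the same $w$, and by Lemma 1(a) step 3 would have deleted nothing.

**Theorem 3.** *Let $r\ge1$, and start the algorithm from any chains.*

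*(i) If $(w,s)$ and $(w^+,s^+)$ are consecutive iterates, then either $\|w^+\|>\|w\|$ and $P(w^+)<P(w)$, or $w^+=w$ and $\|s^+\|>\|s\|$. For $r=1$, the first alternative always holds.*

*(ii) No tuple of chains begins two different iterations, so the algorithm stops after finitely many iterations.*

*(iii) The output $w$ is the unique solution of Eq. 2, and $\{p:w_p\ge0\}$ solves Eq. 1. The output $s$ is the minimizer of $\Phi$ on $B(F_1)\times\dots\times B(F_r)$. In particular, it maximizes the dual objective $-\frac12\|u-\sum_js_j\|^2$ there, with value $P(w)$.*

### 3.5 Proof of Convergence

*Progress.* Let $s$ be the iterate computed from $\mathcal C$, and suppose the algorithm does not stop. The next iterate $s^+$ differs from $s$, because step 5 inserts a constraint that $s$ violates. It also satisfies every constraint of $K(\mathcal C)$ that is tight at $s$, because step 3 keeps these. Therefore $(1-\theta)s+\theta s^+\in K(\mathcal C)$ for small $\theta>0$. Minimality of $s$ and Eq. 5 give

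$$\Phi(s)\ \preceq\ \Phi\big((1-\theta)s+\theta s^+\big)\ \prec\ (1-\theta)\Phi(s)+\theta\,\Phi(s^+),$$

that is, $\Phi(s)\prec\Phi(s^+)$. Since $\mathcal C$ determines $s$, and there are finitely many chains, this proves (ii).

It also proves (i). If $\|w^+\|>\|w\|$, then $P(w^+)<P(w)$ by Lemma 1(b). Otherwise $\|s^+\|>\|s\|$ and $P(w^+)=P(w)$. By Lemma 1(a), $w$ is compatible with the new chains, so uniqueness in Lemma 1(b) gives $w^+=w$. For $r=1$ this would force $s^+=s$, which is impossible.

*Optimality.* When the algorithm stops, Lemma 2 gives $G_j\ge0$, that is, $s_j\in B(F_j)$ for every $j$. By Lemma 1(b), $w$ is the unique solution of Eq. 2. Moreover, $s$ minimizes $\Phi$ on the product of the base polytopes, since it does so on the larger set $K(\mathcal C)$. Finally, the objective of Eq. 1 equals $\sum_jG_j(A)-w(A)$. The set $\{p:w_p\ge0\}$ maximizes $w(A)$ and, by Lemma 1(a), makes every $G_j$ vanish. This proves (iii). ∎

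### 3.6 Discussion

*Certificates of optimality.* Let $w^*$ solve Eq. 2, and suppose that an iterate satisfies $\sum_jG_j\ge-\varepsilon$ on all sets. Taking $z=w^*$ in Eq. 4 gives

$$P(w)-P(w^*)\le\varepsilon\,\big(\max_pw^*_p-\min_pw^*_p\big).$$

For $r=1$, this is the certificate of Kumar and Bach (2017, Section 3.6) without its additional term in the range of $w$.

*Warm starts.* By Theorem 3(iii), the returned tuple $s$ depends neither on the initial partitions nor on how the oracles break ties, even when the dual problem has many solutions.

## 4. Decomposable Problems

We now check that the case $r=2$ of Theorem 3 is the original statement for two functions.

*The translated projection.* The "coalesced" partition of Kumar and Bach has chain $\mathcal C_1\cap\mathcal C_2$, so their isotonic regression is our step 1. Put $c=(u-w)/2$. Their projection step finds the vector $y$ of least norm such that $s=(c+y,\,c-y)$ lies in $K(\mathcal C)$. Since

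$$\|s\|^2=2\|c\|^2+2\|y\|^2\qquad\text{and}\qquad s_1-s_2=2y,$$

this is our step 2. The same identities show that, when $w^+=w$, an increase of $\|s\|$ is an increase of $\|s_1-s_2\|$. Thus Theorem 3(i) is their dichotomy.

*Merging by multipliers.* Their algorithm describes the merge through tightness for $s_j$, which we have read as step 3. Their Appendix C also describes it through the constant sets of Lagrange multipliers $w_1,w_2$ for the projection. These are vectors such that $w_2-w_1=y$ and every level set of $w_j$ is a tight member of $\mathcal C_j$. Theorem 3 covers this reading too: it is enough to keep in $\mathcal C_j$ the level sets of $w_j$ and of $w$.

As in Section 3.4, we only need to see that an iteration begun with the reduced chains returns the same $(w,s)$. Step 1 returns $w$, which is still compatible. Any competitor in step 2 has the form $(s_1+d,\,s_2-d)$. The level sets of $w_1$ and $w_2$ are tight and have been kept, so Eq. 3 gives $w_1^\top d\le0\le w_2^\top d$. Hence $y^\top d\ge0$ and $\|y+d\|\ge\|y\|$, as required.

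With arbitrary multipliers, the level sets of $w$ cannot be omitted. Take $F_1=F_2=0$ and $u=(1,0,-1)$, start from trivial partitions, and use the same deterministic oracle for both functions. By symmetry $s_1=s_2$ at every iteration, so $w_1=w_2=0$ are multipliers. Merging by these alone resets both chains to $\{\varnothing,V\}$. Every iterate then takes at most two values, and the solution $w^*=u$ is never reached.

## 5. Conclusion

The two algorithms of Kumar and Bach are one cutting-plane method for the lexicographic potential $\Phi$. An exchange argument identifies the iterates, uncrossing validates the stopping test, and convexity along a segment excludes cycling. The number of summands plays no role in any of these steps. For $r\ge2$, the argument bounds the number of iterations only by the number of tuples of ordered partitions, as does the original.

## Appendix A. A Linear Rate for a Single Function

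**Proposition 4.** *Let $r=1$ and $n\ge2$. Consecutive iterates satisfy*

$$P(w^+)-P(w^*)\le\Big(1-\frac4{n^2}\Big)\big(P(w)-P(w^*)\big).$$

**Proof.** Let $A_1,\dots,A_m$ be the blocks after merging. Let $-\delta_i\le0$ be the minimum found in step 4 for block $A_i$, and let $\delta=\max_i\delta_i>0$.

We first bound the gap. Say that $C$ *cuts* $A_i$ if $C\cap A_i\notin\{\varnothing,A_i\}$. The $i$th term of Eq. 6 is at least $-\delta_i$ if $C$ cuts $A_i$, and is zero otherwise. Now apply Eq. 4 with $z=w^*$. The weights of the level sets that cut $A_i$ add up to $\rho_i=\max_{A_i}w^*-\min_{A_i}w^*$. Since $w$ is constant on $A_i$, this block contributes at least $\rho_i^2/2$ to $\|w^*-w\|^2$. Therefore

$$P(w)-P(w^*)\le\sum_i\big(\delta_i\rho_i-\tfrac14\rho_i^2\big)\le\sum_i\delta_i^2\le\frac n2\,\delta^2, \tag{7}$$

where the last step uses $\delta_i=0$ for singleton blocks.

We next bound the progress. Let $D$ be an inserted set with $G_1(D)=-\delta$, and put

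$$z=w+\theta\Big(1_D-\frac{|D|}n1_V\Big),\qquad \theta=\frac{4\delta}n.$$

The level sets of $z$ are those of $w$, which are tight, together with $D$, which has weight $\theta$. So $z$ is compatible with the new chain, and Eq. 4 gives

$$P(w^+)\le P(z)=P(w)+\frac{\theta^2}2\cdot\frac{|D|(n-|D|)}n-\theta\delta\le P(w)-\frac{2\delta^2}n.$$

By Eq. 7, $2\delta^2/n\ge(4/n^2)\big(P(w)-P(w^*)\big)$, which proves the claim. ∎
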